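# Kernel-free Bayesian optimization is nearly locally minimax for Hölder stationary Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles of Gaussian processes (GPs) spare the user of Bayesian optimization (BO) the choice of one kernel. They still need a dictionary containing the right one, and their guarantees deteriorate as it grows. This paper asks what is lost by having no dictionary at all, measured against the best policy that is told the kernel. The objective is a zero-mean stationary GP of variance at most one on a cube of fixed dimension, observed in unit Gaussian noise. We construct one policy whose only inputs are the dimension and the horizon $T$. Let $\kappa$ be any non-constant Hölder kernel, and let $T$ exceed a $\kappa$-dependent threshold. The Bayesian regret of the policy is then at most $T^{o(1)}$ times the Bayes-optimal known-kernel regret of some kernel $\kappa_T$ whose spectral measure is within a factor $T^{o(1)}$ of that of $\kappa$. Under a doubling condition, met by RBF and all Matérn kernels, one can take $\kappa_T=\kappa$ and the factor is polylogarithmic. The policy runs in quasi-polynomial time.

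**Index Terms.** Bayesian optimization, Gaussian processes, unknown kernel, Bayesian regret, local minimax optimality

## 1 Introduction

The surrogate model of BO is usually a GP, and its kernel must be chosen before any data are seen. Lu, Polyzos, Li and Giannakis [1] replace this choice by a weighted ensemble of $M$ shift-invariant kernels, aiming at BO with no design effort. Two issues remain. Someone has to design the dictionary. Moreover, guarantees based on the maximum information gain (MIG) $\gamma_T$ can be polynomially loose even for a known kernel, so they do not reveal what ignorance of the kernel costs.

We address both by dropping the dictionary and comparing with $\mathcal{BR}^*_\kappa(T)$, the least Bayesian regret of any policy that knows $\kappa$. Under the assumptions in the abstract, our policy satisfies

$$\mathcal{BR}_\kappa(T)\le H_T\sup_{\kappa/H_T\,\preceq\,\kappa'\,\preceq\,\kappa}\mathcal{BR}^*_{\kappa'}(T),\qquad H_T=e^{C\sqrt{\log T}\,\log\log T},\tag{1}$$

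where $\preceq$ compares spectral measures. The supremum is at most the minimax regret over this neighborhood of $\kappa$, so (1) is a local minimax property. We do not know whether the supremum can be removed for every kernel.

### 1.1 Related works

**BO with an unknown prior.** A bound of order $\sqrt{MT\gamma_T\log T}$ is stated in [1], and gaps in its proof are identified in [2]. The corrected analysis [3] involves a hyperprior-weighted MIG and a term $M\sqrt T$. Prior elimination [4] gives $\tilde O(\sqrt{MT\max_m\gamma_T^m})$. Maximum likelihood estimation of two Matérn parameters is analyzed in [5]. These works need a finite or parametric family, and none compares with the optimal regret. For a worst-case function in a reproducing kernel Hilbert space (RKHS), adaptation to unknown regularity is impossible [6].

**Regret below the MIG bound.** The rate $\tilde O(\sqrt{T\gamma_T})$ is due to [7]. For known smooth kernels, localization near the maximizer improves it to $\tilde O(\sqrt T)$ [8]–[10]. Ota [11] bounds the canonical diameter of the near-maximizers of a general GP. Our localization uses second differences and covers all stationary kernels.

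**Estimation with an unknown spectrum.** Kernel-independent sampling designs appear in [12], and adaptive filtering in [13]. Our estimator uses coefficient thresholding [14], together with an error certificate computed from the data.

**Borrowed tools.** The sampler combines random exploration of shrinking domains [15] with inverse-gap weighting [16]. Dissociated sets and pigeonholing over scales come from additive combinatorics [17]. Lemma 4 is a discrete form of Glaeser's inequality. Lemma 5 adapts the revealment argument of Schramm and Steif [18] to Gaussian measurements.

### 1.2 Contributions

- **c1)** A kernel-free policy is developed. For every stationary kernel in the model of Sec. 2, its regret is bounded by a *localized* information gain, up to a subpolynomial factor and a discretization error (Theorem 1).
- **c2)** For non-constant Hölder kernels and large $T$, the same quantity bounds from below the regret of all kernel-aware policies at a nearby kernel, up to a subpolynomial factor (Theorem 2).
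- **c3)** Together these give (1) (Theorem 3). Under a doubling condition, the policy is within a polylogarithmic factor of Bayes-optimal at $\kappa$ itself (Corollary 1).

**Relation with [1].** In [1], shift invariance is a computational device that enables random features. Here it is what makes a dictionary unnecessary. No claim is made about the Thompson sampling rule of [1].

**Notation.** The dimension $d$ is fixed. Unless stated otherwise, $C$ denotes constants depending only on $d$. With $L$ as defined below, $a\lesssim b$ means $a\le L^Cb$. Also, $\operatorname{cas}t=\cos t+\sin t$.

## 2 Preliminaries

Let $\mathcal X=[0,1]^d$. The objective $f\sim\mathcal{GP}(0,\kappa)$ has continuous paths on $\mathbb R^d$, and

$$\kappa(u)=\int e_u\,d\mu,\qquad e_u(\xi):=e^{\mathrm i\xi^\top u},$$

where the spectral measure $\mu$ is symmetric with mass at most one. Write $\kappa'\preceq\kappa$ when $\mu'\le\mu$. A query $x_t\in\mathcal X$ returns $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. The Bayesian regret is $\sum_{t\le T}\mathbb E[\max_{\mathcal X}f-f(x_t)]$. Its infimum over all policies is $\mathcal{BR}^*_\kappa(T)$, and its value for our policy is $\mathcal{BR}_\kappa(T)$.

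For integers $Q\ge T\ge16$, put

$$\mathcal G=\{0,1/Q,\dots,1\}^d,\quad \mathcal U=\mathcal G-\mathcal G,\quad N=|\mathcal U|,\quad L=\lceil C_0\log Q\rceil .$$

The constant $C_0=C_0(d)$ is large enough that $e^{L/2}$ exceeds every fixed power of $NTL$ used below. The grid gap is $g(x)=\max_{\mathcal G}f-f(x)$. The discretization error is

$$\delta_Q=\mathbb E\sup\{|f(x)-f(x')|:\ x,x'\in[-2,3]^d,\ \|x-x'\|_\infty\le1/Q\}.$$

### 2.1 Localized information gain

Let $D_uf(x)=f(x+u)-2f(x)+f(x-u)$, and let $q(u)$ be its standard deviation. With $\phi_u=|e_u-1|^2$,

$$q(u)=\|\phi_u\|_{L^2(\mu)}=\|e_u-1\|_{L^4(\mu)}^2 .$$

Hence $\sqrt q$ is even and subadditive. Put $\mathcal B(a)=\{u\in\mathcal U:q(u)\le a\}$.

For a set $\mathcal A$, let $\gamma_n(\mathcal A)$ be the supremum of $\frac12\log\det(\mathbf I+\mathbf K)$ over kernel matrices $\mathbf K$ of $n$ points of $\mathcal A$, with repetitions allowed. The usual MIG is $\gamma_n=\gamma_n(\mathcal X)$. Our complexity measure is

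$$\Psi_T(K)=\sup\{n\epsilon:\ 1\le n\le T,\ \epsilon\ge0,\ \gamma_n(\mathcal B(K\epsilon))\ge n\epsilon^2\}.\tag{2}$$

It counts only what must be learned, to accuracy $\epsilon$, on a set where $f$ bends by about $K\epsilon$. It is nondecreasing in $K$.

### 2.2 Windows

Any $L$ elements of $\mathcal U$ satisfy a nontrivial relation with coefficients in $\{0,\pm1\}$, since their $2^L$ subset sums take at most $(2LQ+1)^d<2^L$ values. Given $0\in\mathcal A\subset\mathcal U$, take a maximal relation-free subset and pad it with zeros. This gives a *basis* $\Lambda=(\lambda_1,\dots,\lambda_L)\in\mathcal A^L$: every $u\in\mathcal A$ is a $\{0,\pm1\}$-combination of its entries. The function $|\xi|_\Lambda=\max_r|e_{\lambda_r}(\xi)-1|$ is even and subadditive, and

$$|e_u(\xi)-e_u(\xi')|\le L|\xi-\xi'|_\Lambda\qquad(u\in\mathcal A).\tag{3}$$

For any $\Lambda\in\mathcal U^L$, the *window of order $s$* is the pmf $w$ of $\sum_r(B_r-s)\lambda_r$, where the $B_r$ are independent $\mathrm{Bin}(2s,1/2)$. Its support $P$ is symmetric and consists of sums of at most $Ls$ elements of $\pm\Lambda$. Its Fourier transform satisfies

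$$0\le\hat w(\xi)=\prod_r\big(1-\phi_{\lambda_r}(\xi)/4\big)^s\le e^{-s|\xi|_\Lambda^2/4}.\tag{4}$$

In particular, $w(u)\le w(0)$ for all $u$.

## 3 Kernel-free elimination

The policy, called KFE, shrinks a set of candidates in phases. It estimates $f$ through every window that fits, and it relies on an estimate only when the data certify its accuracy.

### 3.1 Sampling rule

Cover each axis of $\mathcal G$ by $O(L^6)$ grid intervals, possibly single points, of length at most $L^{-5}$ times their distance to $\{0,1\}$. Their products are the *boxes* $\mathcal C$. Let $\mathcal C^+\subset\mathcal G$ be the grid box obtained by dilating $\mathcal C$ about its center by the factor $2L^5+1$. There are $\lesssim1$ boxes, and each $\mathcal C^+$ is a union of $\lesssim1$ translates of $\mathcal C$.

Phase $j$ has accuracy $\epsilon_j=L2^{-j}$, a candidate set $\mathcal S_j$, and an estimate $c_j$ of the maximum. It draws points from

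$$p_j\ \propto\ \sum_{i\le j}2^{i-j}\sum_{\mathcal C}\mathrm{Unif}(\mathcal S_i\cap\mathcal C^+),\tag{5}$$

with empty sets omitted. Each draw is evaluated $2\ell_j$ times, where $\ell_j=\lceil\epsilon_j^{-2}\rceil$. Averaging each half gives two values $y,y'$.

### 3.2 Certified estimates

Let $\Omega=\frac{2\pi Q}{2Q+1}\{0,\dots,2Q\}^d$, with addition modulo $2\pi Q$. The matrix $N^{-1/2}\operatorname{cas}(\omega^\top u)$, indexed by $\Omega\times\mathcal U$, is orthogonal.

A *test* in phase $j$ is a tuple $(v,\Lambda,i,m,\tau)$ such that:

- $v\in\mathcal S_j$, $i\le j$, and the window $w$ of order $L^4$ on $\Lambda\in\mathcal U^L$ has $v+P\subset\mathcal S_i$;
- $m\le T$ is a positive integer, $\tau\le1$ is a power of two, and $\varsigma:=L^2/(\tau\sqrt m)\le1/2$.

Associated with it are

$$A=3L\epsilon_i,\quad W=Nw(0),\quad\Gamma=\{\omega\in\Omega:|\omega|_\Lambda\le\tfrac1{2L}\},\quad\rho=|\Gamma|/W,\quad p_{\rm acc}=\min_{u\in P}\frac{p_j(v+u)}{w(u)} .$$

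By (4), $\hat w(\xi)\le e^{-L}$ when $|\xi|_\Lambda\ge1/(4L)$. Since $W=\sum_\omega\hat w(\omega)$, it follows that

$$1\le W\le2|\Gamma|,\qquad\rho\ge1/2.\tag{6}$$

Let $\eta$ be the odd function with $\eta'(t)=\min\{1,(|t|/\tau-1)_+\}$. Given a batch of draws, the test proceeds as follows.

1. Keep each draw $x$ with probability $p_{\rm acc}w(x-v)/p_j(x)$. If fewer than $L^3m$ are kept, return nothing. Otherwise form $L^3$ groups of $m$ kept draws.
2. For each kept draw, set $u=x-v$, $z=(y-c_j)/A$ and $z'=(y'-c_j)/A$, clipping $z,z'$ to $[-2/3,2/3]$. For every $\omega$, generate an independent sign $\chi_\omega$ with mean $z\operatorname{cas}(\omega^\top u)$.
3. In each group, let $\hat F_\omega$ be the average of the $\chi_\omega$, and compute $W^{-1}\sum_\omega\eta(\hat F_\omega)$. Let $\hat f$ be $c_j$ plus $A$ times a median of these values.
4. Using the first group, compute
$$\hat V=\frac1m\sum\frac{w(u)}{w(0)}zz'-\frac1W\sum_\omega(\hat F_\omega^2-\tau^2)_+,\qquad r=L^3A\Big(\sqrt{\rho(|\hat V|+8\varsigma)}+\rho\tau\Big).$$
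Return the estimate $\hat f$ and the radius $r$.

**Algorithm 1 (KFE).** Set $\mathcal S_0=\mathcal G$ and $c_0=0$. For $j=0,1,\dots$, until $T$ evaluations are spent:

1. For $B=1,2,4,\dots$, evaluate a fresh batch of $B$ draws from $p_j$ and run all tests.
2. End the phase once every $v\in\mathcal S_j$ has a test with $r\le\epsilon_{j+1}$. Call its estimate $\hat f(v)$.
3. Set $c_{j+1}=\max_{\mathcal S_j}\hat f$ and $\mathcal S_{j+1}=\{v\in\mathcal S_j:\hat f(v)\ge c_{j+1}-4\epsilon_{j+1}\}$.

A phase with $2\ell_j>T$ cannot complete a draw. Hence at most $L$ phases start, and tests run only when $\epsilon_j\ge T^{-1/2}$.

**Remark 1 (Parallel evaluation and cost).** KFE uses $O(\log^2T)$ batches, each of which can be evaluated in parallel. Enumerating the tests takes $e^{O(\log^2Q)}$ operations, so the results concern regret and do not provide a practical method.

## 4 Bayesian regret analysis

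The upper bound uses three lemmas. The lower bound also needs the following assumption.

**Assumption 1.** *The kernel is not constant, and $\kappa(0)-\kappa(u)\le a_0\|u\|^\alpha$ for some $a_0,\alpha>0$.* These constants are unknown to the policy.

**Lemma 1 (Information gain).** *Let $\mathcal A$ be finite.*

*(a) Some $n$ queries in $\mathcal A$ leave posterior variance at most $3\gamma_n(\mathcal A)/n$ throughout $\mathcal A$.*

*(b) If all $e_u$, $u\in\mathcal A$, lie within distance $\sigma$ of one $D$-dimensional subspace of $L^2(\mu)$, then $\gamma_n(\mathcal A)\le\frac12D\log(1+n)+\frac12n\sigma^2$.*

*(c) If $k$ translates of $\mathcal A'$ cover $\mathcal A$, then $\gamma_n(\mathcal A)\le2k\,\gamma_{\lceil n/k\rceil}(\mathcal A')$.*

**Lemma 2 (Size of the near-optimal set).** *Let $\mathrm{vol}_{\mathcal C}(a)=|\mathcal B(a)\cap(\mathcal C-\mathcal C)|$. For every box and every $a>0$,*

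$$\mathbb E|\{x\in\mathcal C^+:g(x)\le a\}|\lesssim\mathrm{vol}_{\mathcal C}(2L^4a).$$

**Lemma 3 (Validity of the tests).** *The following hold together with probability at least $1-e^{-L}$.*

*(a) $|f(x)|\le L$ and $|D_uf(x)|\le Lq(u)$ for all $x\in\mathcal G$, $u\in\mathcal U$.*

*(b) Every phase that starts satisfies*

$$|c_j-\max\nolimits_{\mathcal G}f|\le\epsilon_j,\qquad\{g\le2\epsilon_j\}\subset\mathcal S_j\subset\{g\le6\epsilon_j\}.\tag{7}$$

*(c) A test returns an output whenever $Bp_{\rm acc}\ge2L^3m$. Every output has $|\hat f-f(v)|\le r$. Moreover, for every $n$ with $A\tau\le n^{-1/2}$,*

$$r\lesssim\rho\sqrt{(1+\gamma_n(P))/n}+A\sqrt{\rho\varsigma}.\tag{8}$$

**Theorem 1 (Upper bound).** *Let $K=\lceil\exp(C\sqrt{\log Q\log\log Q})\rceil$ for a suitable $C=C(d)$. For every kernel as in Sec. 2 and all $Q\ge T\ge16$, KFE satisfies*

$$\mathcal{BR}_\kappa(T)\le K\big(\sqrt T+\Psi_T(K)\big)+T\delta_Q .$$

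**Proof sketch.** A near-optimal point stays near-optimal when moved by an offset with small $q$. By Lemma 2, the near-optimal set is not much larger than a $q$-ball, so random samples from it fill a window built on that ball. Windowed Fourier coefficients at separated frequencies are almost independent and symmetric. Thresholding errors therefore cancel, and their total is controlled by an observable residual energy. That energy is bounded by the information gain of the window.

From here on, take $Q=\lceil T^{\log\log T}\rceil$, so that KFE depends only on $d$ and $T$.

**Theorem 2 (Lower bound).** *Under Assumption 1, with $K$ as in Theorem 1, the following hold for all $T\ge T_0(\kappa,d)$.*

*(a) $\mathcal{BR}^*_\kappa(T)\ge\sqrt T/L^7$.*

*(b) There is a stationary kernel $\kappa_T$ with $K^{-C}\kappa\preceq\kappa_T\preceq\kappa$ and*

$$\mathcal{BR}^*_{\kappa_T}(T)\ge K^{-C}\big(\sqrt T+\Psi_T(K)\big),$$

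*where $\Psi_T$ is computed from $\kappa$.*

**Proof sketch.** A large local information gain forces $\mu$ to contain a component that is spread thinly over frequencies. Damping the rest of $\mu$ makes the maximum value almost invariant under small shifts of that component. A randomly shifted policy learns little about any fixed direction, so it cannot predict the maximum value. A policy with small regret would predict it by averaging its rewards.

**Theorem 3 (Local minimax optimality).** *Under Assumption 1, KFE satisfies (1) for all $T\ge T_0(\kappa,d)$, with $C$ depending only on $d$.*

Call $\kappa$ *doubling* if there are $C_1,C_2$ with the following property. For all $a>0$ and $t\ge1$, the set $\{u\in[-1,1]^d:q(u)\le ta\}$ splits into at most $C_1t^{C_2}$ pieces, within each of which $q(u-u')\le a$.

**Corollary 1.** *If $\kappa$ is doubling and satisfies Assumption 1, then for large $T$,*

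$$\mathcal{BR}_\kappa(T)\le\sqrt T(\log T)^{O(1)}\quad\text{and}\quad\mathcal{BR}_\kappa(T)\le(\log T)^{O(1)}\,\mathcal{BR}^*_\kappa(T),$$

*with exponents depending on $\kappa$ and $d$. This covers RBF kernels and Matérn kernels of any smoothness $\nu>0$, with any fixed per-coordinate lengthscales.*

**Remark 2 (Ensemble priors).** Lemma 1(c) and (2) give $\Psi_T(K)\le\sqrt{2^{d+1}T\gamma_T}$. Theorem 1 is uniform in $\kappa$, so it can be averaged over any ensemble of such kernels. The resulting bound does not involve $M$.

## 5 Conclusions

For Hölder stationary priors on a cube of fixed dimension, knowing the kernel is worth at most a subpolynomial factor in regret, in the local minimax sense of (1). Whether $\kappa_T=\kappa$ is always possible, and whether (1) can be attained in polynomial time, remain open.

## 6 Proofs

### 6.1 Proof of Lemma 1

(a) Repeatedly query a point of largest posterior variance. Each selected variance dominates all the final ones, and the selected variances sum to at most $2\gamma_n(\mathcal A)/\log2$ [7, Lemmas 5.3–5.4].

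(b) Projection onto the subspace splits the Gram matrix as $\mathbf K_1+\mathbf K_2$, with both terms positive semidefinite. Here $\operatorname{rank}\mathbf K_1\le D$, $\operatorname{tr}\mathbf K_1\le n$ and $\operatorname{tr}\mathbf K_2\le n\sigma^2$. Now use $\log\det(\mathbf I+\mathbf K_1+\mathbf K_2)\le\log\det(\mathbf I+\mathbf K_1)+\operatorname{tr}\mathbf K_2$.

(c) Split a design into at most $2k$ groups, each having at most $\lceil n/k\rceil$ points and lying in one translate. Apply Fischer's determinant inequality and stationarity. ∎

### 6.2 Proof of Lemma 2

Let $\psi\ge0$ be even with $\|\psi\|_{L^2(\mu)}\le1$, and put $h_z(x)=\int\psi\,e_{x-z}\,d\mu$. This function has RKHS norm at most one, and

$$h_z(z)-h_z(x)=\tfrac12\langle\psi,\phi_{x-z}\rangle\ge0.\tag{9}$$

For $0<t\le1$, the Cameron–Martin density of the law of $f+th_z$ is at most $e^{tZ}$, where $Z$ is Gaussian with variance at most one. Under the shifted law, $Z$ has mean at most one. Splitting on $Z\le L$ gives, for any event $E$,

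$$\Pr(f+th_z\in E)\le e^{tL}\Pr(f\in E)+e^{-L}.\tag{10}$$

We first find one $\psi$ that serves all offsets. Take a maximal family $u_1,\dots,u_k\in\mathcal U$ with $q(u_l)>0$ and

$$\langle\phi_{u_l},\phi_{u_{l'}}\rangle<L^{-2}q(u_l)q(u_{l'})\qquad(l\ne l').$$

Suppose $k\ge L$. Then at most $L$ members satisfy a $\pm1$ relation. Let $u_1$ have the largest $q$ among them. Pointwise, $\phi_{u_1}\le L\sum_l\phi_{u_l}$, where the sum runs over the other members of the relation. The inner product with $\phi_{u_1}$ gives $q(u_1)^2<q(u_1)^2$, a contradiction.

Thus $k<L$, and $\psi=L^{-1}\sum_l\phi_{u_l}/q(u_l)$ has norm at most one. By maximality, $\langle\psi,\phi_u\rangle\ge q(u)/L^3$ for all $u\in\mathcal U$.

Let $\mathcal C'\subset\mathcal G$ be a translate of $\mathcal C$, and let $x^*(f)$ be the first maximizer of $f$ on $\mathcal C'$ in a fixed order. If $z\in\mathcal C'$ and $g(z)\le a$, then (9) shows that $x=x^*(f+h_z/L)$ satisfies $q(x-z)\le2L^4a$. By (10),

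$$\Pr(g(z)\le a)\le e\Pr\big(q(x^*(f)-z)\le2L^4a\big)+e^{-L}.$$

Summing over $z\in\mathcal C'$ gives at most $4\,\mathrm{vol}_{\mathcal C}(2L^4a)$. Finally, sum over the translates that make up $\mathcal C^+$. ∎

### 6.3 Proof of Lemma 3

Part (a) fails with probability at most $e^{-L^2/3}$, by a union bound. Replace the noise in each $y$ and $y'$ by zero whenever its magnitude exceeds $L\epsilon_j$. This changes the run with probability at most $e^{-L^2/3}$. The modified noises are independent and centered, and we work with them.

Fix a tuple with $v+P\subset\mathcal G$ and $\epsilon_i\ge T^{-1/2}$. For $|c|\le2L$, define

$$F_\omega=\sum_uw(u)\frac{f(v+u)-c}{A}\operatorname{cas}(\omega^\top u),\qquad V=\frac1W\sum_\omega\min\{F_\omega^2,\tau^2\}.$$

Let $F^0_\omega$ be the value of $F_\omega$ for $c=0$. It is centered Gaussian, with variance $\sigma_\omega^2$ say. For $\omega\notin\Gamma$,

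$$|F_\omega-F^0_\omega|=|c|\hat w(\omega)/A\le\tau/N.\tag{11}$$

There are at most $e^{L^2}$ tuples and executed tests. Below, "almost certainly" means with failure probability at most $e^{-L^3/9}$, which allows a union bound over all of them. Steps 1–3 concern $f$ alone and hold for all $c$ simultaneously.

**Step 1: near independence.** The linear filter defining $F^0_\omega$ has a transfer function of modulus at most $(\hat w(\xi+\omega)+\hat w(\xi-\omega))/(\sqrt2A)$. Suppose that neither $\omega+\omega'$ nor $\omega-\omega'$ lies in $\Gamma$. For every $\xi$ and every choice of signs, one of $|\xi\pm\omega|_\Lambda$ and $|\xi\pm\omega'|_\Lambda$ then exceeds $1/(4L)$. Hence

$$|\mathrm{Cov}(F^0_\omega,F^0_{\omega'})|\le2e^{-L}/A^2\le Te^{-L}.$$

Greedy coloring splits $\Omega\setminus\Gamma$ into at most $2|\Gamma|$ classes in which all distinct pairs are of this kind. In each class, the off-diagonal part $\mathbf O$ of the covariance matrix has norm at most $\delta:=NTe^{-L}$.

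Add to $F^0$, on each class, an independent Gaussian vector with covariance $\delta\mathbf I-\mathbf O$. The result $\tilde F$ has independent coordinates within each class. By (11), almost certainly $|\tilde F_\omega-F_\omega|\le2\tau/N$ for all $\omega\notin\Gamma$.

**Step 2: cancellation.** For $|t|\le1$, let $\beta(t)=t-\mathbb E\eta(\bar\chi)$, where $\bar\chi$ averages $m$ independent signs of mean $t$. Extend $\beta$ by constants to $\mathbb R$. The map $t\mapsto t-\eta(t)$ is odd, 1-Lipschitz and bounded by $2\tau$. By monotone coupling of the signs, so is $\beta$.

Within a class, the $\beta(\tilde F_\omega)$ are independent and symmetric. Condition on their moduli and apply Hoeffding's inequality. Almost certainly, their sum is at most $L^2$ times their Euclidean norm in absolute value. Apply Cauchy–Schwarz across classes, and bound each term with $\omega\in\Gamma$ by $2\tau$. This gives

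$$\Big|\sum_\omega\beta(F_\omega)\Big|\le2|\Gamma|\tau+2\tau+L^2\sqrt{2|\Gamma|}\,\big(2\sqrt{WV}+2\tau\big)\le4L^2W\big(\sqrt{\rho V}+\rho\tau\big).\tag{12}$$

**Step 3: the size of $V$.** Let $Y$ be the observations from the design of Lemma 1(a) on $v+P$. For one class, let $Y'$ consist of the $F^0_\omega$ plus independent $\mathcal N(0,\tau^2)$ noises. The chain rule for mutual information gives

$$I(f;Y')\le I(f;Y)+I(f;Y'\mid Y)\le\gamma_n(P)+\frac1{2\tau^2}\sum_{\text{class}}\mathrm{Var}(F^0_\omega\mid Y).$$

Since $\|\mathbf O\|\le\delta$, we also have

$$2I(f;Y')\ge\sum_{\text{class}}\big[\log(1+\sigma_\omega^2/\tau^2)+\log(1-\delta/\tau^2)\big].$$

By Parseval's identity,

$$\sum_{\omega\in\Omega}\mathrm{Var}(F^0_\omega\mid Y)=\frac N{A^2}\sum_uw(u)^2\,\mathrm{Var}(f(v+u)\mid Y)\le\frac{3W\gamma_n(P)}{A^2n}.$$

Sum over the classes and use $\min\{t,1\}\le2\log(1+t)$. Almost certainly $|F^0_\omega|\le L^2\sigma_\omega$ for all $\omega$. Together with (11), this yields for all $n$

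$$V\lesssim\rho\tau^2(1+\gamma_n(P))+\gamma_n(P)/(A^2n).\tag{13}$$

**Step 4: sampling error.** Condition on $f$ and on the past at the start of a batch. Assume (a), assume that (7) has held so far, and take $c=c_j$.

Each draw is kept with probability $p_{\rm acc}$, so the first claim of (c) holds almost certainly by a Chernoff bound. The kept offsets are i.i.d. with law $w$. For them $|y-c_j|\le(7+L)\epsilon_i$, and likewise for $y'$, so no clipping occurs. Thus, for each $\omega$, the signs $\chi_\omega$ are i.i.d. with mean $F_\omega$. Also,

$$\sum_\omega F_\omega=W\frac{f(v)-c_j}A,\qquad\sum_\omega F_\omega^2\le W.\tag{14}$$

The group estimate $W^{-1}\sum_\omega\eta(\hat F_\omega)$ of $(f(v)-c_j)/A$ therefore has bias $-W^{-1}\sum_\omega\beta(F_\omega)$.

For its variance, let $\mathcal H=\{\omega:|F_\omega|\ge\tau/2\}$, so that $|\mathcal H|\le4W/\tau^2$. By Hoeffding's inequality, the terms outside $\mathcal H$ have total $L^2$ norm at most $2Ne^{-L^4/4}$.

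Setting the signs of one draw to zero changes $\sum_{\mathcal H}\eta(\hat F_\omega)$ by $m^{-1}\sum_{\mathcal H}a_\omega\chi_\omega$, up to a Taylor remainder of at most $|\mathcal H|/(2\tau m^2)$. Here the $a_\omega\in[0,1]$ depend only on the other draws. Given these,

$$\mathbb E\Big(\sum_{\mathcal H}a_\omega\chi_\omega\Big)^2\le\sum_uw(u)\Big(\sum_{\mathcal H}a_\omega\operatorname{cas}(\omega^\top u)\Big)^2+|\mathcal H|\le2W|\mathcal H|.$$

The Efron–Stein inequality bounds the variance of $W^{-1}\sum_{\mathcal H}\eta(\hat F_\omega)$ by $16/(m\tau^2)+8/(m\tau^2)^3$. The group estimate thus has standard deviation at most $5/(\tau\sqrt m)$. By Chebyshev's and Hoeffding's inequalities, the median is almost certainly within $10/(\tau\sqrt m)\le\varsigma$ of the mean.

Finally, almost certainly $|\hat F_\omega-F_\omega|\le\varsigma\tau$ for all $\omega$, and the first term of $\hat V$ is within $\varsigma$ of its mean $W^{-1}\sum_\omega F_\omega^2$. Then

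$$\big|(\hat F_\omega^2-\tau^2)_+-(F_\omega^2-\tau^2)_+\big|\le3\varsigma\tau|F_\omega|\,1\{\omega\in\mathcal H\}\le6\varsigma F_\omega^2 .$$

By (14), $|\hat V-V|\le7\varsigma$.

**Step 5: conclusion.** Combining Step 4 with (12) and (6),

$$|\hat f-f(v)|\le A\big[4L^2(\sqrt{\rho V}+\rho\tau)+\varsigma\big]\le r .$$

The bound (8) follows from (13). Property (7) holds for $j=0$ by (a). Estimates with error at most $\epsilon_{j+1}$ carry it from $j$ to $j+1$. ∎

### 6.4 Proof of Theorem 1

Define the growth factor

$$\theta=\max_{\mathcal C}\ \sup_{\epsilon>0}\ \min_{k\ge0}\ L^{16k}\,\frac{\mathrm{vol}_{\mathcal C}(L^{16(k+1)}\epsilon)}{\mathrm{vol}_{\mathcal C}(L^{16k}\epsilon)} .$$

The first $J$ ratios have product at most $N$, so $\theta\le L^{16J}N^{1/J}$. Taking $J=\lceil\sqrt{\log N/\log L}\rceil$ gives $\theta\le\exp(C\sqrt{\log Q\log\log Q})$. It suffices to prove the bound for every $K\ge(L\theta)^C$. Write $\Psi=\Psi_T(K)$.

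Fix a phase $j$, put $\epsilon=\epsilon_j$, and work on the event of Lemma 3. For each box $\mathcal C$ and each $v\in\mathcal S_j\cap\mathcal C$, we exhibit a test that succeeds quickly.

**The window.** Choose a deterministic $b\in[\epsilon,\theta\epsilon]$ with $\mathrm{vol}_{\mathcal C}(L^{16}b)\le\theta\,\mathrm{vol}_{\mathcal C}(b)$. Let $\Lambda$ be a basis of $\mathcal A=\mathcal B(b)\cap(\mathcal C-\mathcal C)$. Then $v+P\subset\mathcal C^+$ and $P\subset\mathcal B(L^{10}b)$. For $u\in P$,

$$g(v+u)\le g(v+u)+g(v-u)=2g(v)-D_uf(v)\le2L^{11}b .$$

Let $i$ be the largest index with $\epsilon_i\ge L^{11}b$, or zero if there is none. Then $\epsilon\le\epsilon_i\le2L^{11}b$, and $v+P\subset\mathcal S_i$ by (7). In particular, $A\lesssim\theta\epsilon$.

By (3), $|\sum_{u\in\mathcal A}e_u(\omega)|\ge|\mathcal A|/2$ for $\omega\in\Gamma$. Parseval's identity then gives $|\Gamma|\le4N/|\mathcal A|$. Intersecting $v+P$ with the translates of $\mathcal C$ that make up $\mathcal C^+$ shows that $|P|\lesssim\mathrm{vol}_{\mathcal C}(4L^{10}b)\le\theta|\mathcal A|$. Using $w(0)\ge1/|P|$ and (6),

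$$\rho\le4|P|/|\mathcal A|\lesssim\theta,\qquad w(0)\le8/|\mathcal A| .$$

Put $X_{\mathcal C}=1+|\{x\in\mathcal C^+:g(x)\le12L^{11}b\}|/|\mathcal A|$. By (5), (7) and Lemma 2,

$$1/p_{\rm acc}\lesssim(\epsilon_i/\epsilon)\,w(0)\,|\mathcal S_i\cap\mathcal C^+|\lesssim\theta X_{\mathcal C},\qquad\mathbb EX_{\mathcal C}\lesssim\theta.\tag{15}$$

**The remaining parameters.** For a constant $c$ fixed below, put

$$\epsilon'=\epsilon/(2L^c\theta),\qquad n=\lfloor\Psi/\epsilon'+\epsilon'^{-2}\rfloor+1 .$$

Let $\tau$ be the largest power of two not exceeding $1/(A\sqrt n)$. Let $m$ be the least integer with $\varsigma\le(\epsilon'/A)^2$. Then $\tau\le1$, $\varsigma\le1/2$ and $m\lesssim\theta^{10}\epsilon^2n$.

Suppose that $n,m\le T$. We have $P\subset\mathcal B(K\epsilon')$ and $n\epsilon'>\Psi$, so (2) gives $\gamma_n(P)<n\epsilon'^2$. By (8), $r\le L^C\theta\epsilon'$ with $C$ independent of $c$. Choosing $c=C$ makes $r\le\epsilon/2$.

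**Length and regret of the phase.** The phase ends at the latest with the first batch for which $Bp_{\rm acc}\ge2L^3m$ for all these tests. Since $\ell_j\lesssim\epsilon^{-2}$, its number $T_j$ of evaluations satisfies

$$T_j\lesssim\theta^{11}n\sum_{\mathcal C}X_{\mathcal C}.$$

This also holds if $n>T$ or some $m>T$, because $T_j\le T$. By (15),

$$\mathbb ET_j\lesssim\min\{T,\ \theta^{14}(\Psi/\epsilon+\epsilon^{-2})\}.$$

Given $f$ and a past in which (7) holds, a draw from (5) has expected gap $\lesssim\sum_{i\le j}2^{i-j}\epsilon_i\lesssim\epsilon$. Whether a draw is started depends only on the past. Allowing for one unfinished draw, the expected grid regret of the phase is

$$\lesssim\epsilon\big(\mathbb ET_j+\min\{2\ell_j,T\}\big)\lesssim\theta^{14}(\Psi+\sqrt T).$$

There are at most $L$ phases. The failure event of Lemma 3 contributes at most one, by Cauchy–Schwarz. Passing from $\mathcal G$ to $\mathcal X$ adds $T\delta_Q$. ∎

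### 6.5 Proof of Theorem 2

Throughout, $T$ is large in terms of $\kappa$, and "likely" means with probability tending to one. By Assumption 1 and Dudley's entropy bound, $\delta_Q\le T^{-2}$ for every $\kappa'\preceq\kappa$. Hence a path with such a kernel likely changes by at most $1/T$ over distances $1/Q$ in $[-2,3]^d$. The lattice is $Q^{-1}\mathbb Z^d$.

**Keeping away from the boundary.** Let $\mathcal X^+=[-1,2]^d$ and $\mathcal X^\circ=(1/4,3/4)^d$, with common center $x_0$. Paths with kernel $\kappa'\preceq\kappa$ are almost surely invariant under $\Pi=\{u:\kappa(u)=\kappa(0)\}$.

On the compact and possibly empty set $\mathcal Y=\mathcal X^+\setminus(\mathcal X^\circ+\Pi)$, we have $\kappa(x-x_0)<\kappa(0)$. Adding a large multiple of $\kappa(\cdot-x_0)$ to $f$ therefore gives probability at least $1/2$ to the event

$$E=\{f(x_0)\ge f(x)+2\text{ for all }x\in\mathcal Y\}.$$

The shifted law is equivalent to the original one, so $p_\kappa:=\Pr(E)>0$. On $E$, the maximum over $\mathcal X^+$ is attained in $\mathcal X^\circ$.

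**Lemma 4.** *Let $x+ku\in\mathcal X^+$ for $|k|\le J$. Suppose that $|D_u\varphi|\le M$ on $\mathcal X^+$ and $\varphi(x)\ge\max_{\mathcal X^+}\varphi-G$. Then $|\varphi(x\pm u)-\varphi(x)|\le G/J+JM$.*

*Proof.* Put $d_k=\varphi(x+ku)-\varphi(x+(k-1)u)$, so that $|d_k-d_l|\le|k-l|M$. For $l\in\{0,1\}$,

$$G\ge\sum_{k=1}^Jd_k\ge Jd_l-J^2M,\qquad G\ge-\sum_{k=1-J}^0d_k\ge-Jd_l-J^2M.\qquad∎$$

**Lemma 5.** *Let $Z$ be a standard Gaussian vector whose conditional law given $\mathcal F$ is Gaussian with covariance $\boldsymbol\Sigma\preceq\mathbf I$. Suppose that $\mathbb E[\mathbf I-\boldsymbol\Sigma]\preceq\delta\mathbf I$ with $0<\delta\le1$. Then every $\epsilon$-Lipschitz function $M$ of $Z$ satisfies*

$$\|\mathbb E[M\mid\mathcal F]-\mathbb EM\|_2\le3\delta^{1/4}\epsilon .$$

*Proof.* In the Hermite expansion $M=\sum_kM_k$, we have $\sum_kk\|M_k\|_2^2=\mathbb E\|\nabla M\|^2\le\epsilon^2$. For $k\ge1$, the leading form of $M_k$ is $\langle S,Z^{\otimes k}\rangle$, where $S$ is symmetric and $k!\|S\|^2=\|M_k\|_2^2$.

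Given $\mathcal F$, write $Z$ as its conditional mean plus $\boldsymbol\Sigma^{1/2}Z'$. Keeping only the $k$th Hermite component in $Z'$ gives

$$\mathrm{Var}(M_k\mid\mathcal F)\ge k!\langle S,\boldsymbol\Sigma^{\otimes k}S\rangle .$$

Now $\boldsymbol\Sigma^{\otimes k}\succeq\mathbf I-\sum_{l\le k}(\mathbf I-\boldsymbol\Sigma)_l$, where the $l$th term acts on the $l$th tensor factor. Taking expectations, the law of total variance yields $\|\mathbb E[M_k\mid\mathcal F]\|_2^2\le k\delta\|M_k\|_2^2$.

Let $k_0=\lceil\delta^{-1/2}\rceil$. Degrees $1,\dots,k_0$ contribute at most $\epsilon\sqrt{\delta k_0}$, and higher degrees at most $\epsilon/\sqrt{k_0}$. ∎

#### 6.5.1 Part (a)

Since $\kappa$ is not constant, $q(u)\ge c_\kappa\|u\|^2$ for small $u$ along some axis. By continuity, there is $u$ with

$$q(u)=a:=L^{-3}T^{-1/2},\qquad\|u\|\le\sqrt{a/c_\kappa}.$$

Put $b=a/L^3$ and $g^+=\max_{\mathcal X^+}f-f$. It is likely that $|f|\le L$ and $|D_uf|\le La$ on $\mathcal X^+$.

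It is also likely that no pair $x,x+u\in\mathcal X^+$ has both gaps $g^+$ at most $b$. To see this, take $\psi=\phi_u/a$ in (9). The function $\varrho(x)=(\langle\psi,\phi_x\rangle/2)^{1/2}$ is even and subadditive. It satisfies $\varrho(u)^2=a/2$, and $\varrho(x)^2\le q(x)/2\le1/T$ for $\|x\|_\infty\le1/Q$.

Let $E_z$ be the event that $z$ is the first lattice maximizer of $f-L^{-2}h_z$ in $\mathcal X^+$. On $E_z$, the point $z$ is also the first lattice maximizer of $f$, so these events are disjoint. By (10),

$$\Pr(z\text{ is the first lattice maximizer of }f)\le e^{1/L}\Pr(E_z)+e^{-L},$$

so $\bigcup_zE_z$ is likely. On $E_z$, lattice points of $\mathcal X^+$ satisfy $f(z)-f(x)\ge L^{-2}\varrho(x-z)^2$. A pair as above would give

$$\varrho(u)\le2L\sqrt{b+1/T}+2T^{-1/2}<\sqrt{a/2},$$

a contradiction.

Fix $f$ in $E$ and in these likely events. Their intersection has probability at least $p_\kappa/2$. For $x\in\mathcal X$, Lemma 4 with $J=\lfloor\sqrt{g^+(x)/a}/L\rfloor+1$, for which $J\|u\|\le1$, gives

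$$|f(x+u)-f(x)|\le2L\sqrt{ag^+(x)}+La .$$

Fix a policy, and let $\mathcal R(f)$ be its expected regret on $f$. The KL divergence from its transcript under $f$ to its transcript under $f(\cdot+u)$ is at most $4L^2a\mathcal R(f)+L^2a^2T$.

Suppose that $\mathcal R(f)\le Tb/4$. The divergence is then at most $2L^{-4}$. At a uniformly random time $t$, the event $g^+(x_t)\le b$ has probability at least $3/4$ under $f$. By Pinsker's inequality, it has probability at least $1/2$ under $f(\cdot+u)$, where it entails regret $g^+(x_t+u)>b$.

In either case, $\mathcal R(f)+\mathcal R(f(\cdot+u))\ge Tb/4$. By stationarity, the Bayesian regret is at least $p_\kappa Tb/16\ge\sqrt T/L^7$. ∎

#### 6.5.2 Part (b)

**Step 1: reductions.** Define

$$K_1=8K,\quad R=L^{17}K_1^6,\quad s=4LR^2,\quad k=(8L^4s)^d,\quad H=(L^8s^2K_1)^2 .$$

All of these are at most $K^C$. Choose $(n_0,2\epsilon)$ feasible in (2) with $2n_0\epsilon\ge\Psi_T(K)/2$, and put $n=\lceil n_0/k\rceil$. Then $\epsilon\le1$ and $\Psi_T(K)\le4kn\epsilon$.

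If $n\epsilon\le\sqrt{L^{15}RT}$, part (a) proves the claim with $\kappa_T=\kappa$. Otherwise,

$$n\ge\sqrt T,\qquad n\epsilon^2\ge L^{15}R.\tag{16}$$

Let $\mathcal A=\{u\in\mathcal B(K_1\epsilon):\|u\|_\infty\le1/(4L^4s)\}$. Cutting $[-1,1]^d$ into $k$ equal cubes covers $\mathcal B(2K\epsilon)$ by $k$ translates of $\mathcal A$. Since $n\le2n_0/k$, Lemma 1(c) gives

$$\gamma_n(\mathcal A)\ge n\epsilon^2.\tag{17}$$

Lemma 1(b), applied to a net of about $\sqrt n$ points, gives $\gamma_n(\mathcal A)\le n^{1-c}$ for some $c=c(\kappa,d)>0$. Hence $\epsilon\le T^{-c/4}$, and so

$$L^2\epsilon\le1/\sqrt H.\tag{18}$$

**Step 2: a thinly spread component.** Let $\Lambda$ be a basis of $\mathcal A$, so that $\int|\xi|_\Lambda^4\,d\mu\le LK_1^2\epsilon^2$. Call $\xi$ *slow* if $|\xi|_\Lambda\le1/(L^4K_1)$, and *fast* otherwise. By Markov's inequality, the fast frequencies have mass at most $R\epsilon^2$.

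Call a fast $\xi$ *heavy* if the fast frequencies within $|\cdot|_\Lambda$-distance $1/R$ of it have mass above $L^2R/n$, and *light* otherwise. We approximate the functions $e_u$, $u\in\mathcal A$, on the slow and heavy sets.

- *Slow frequencies.* Write $u=\sum_r\iota_r\lambda_r$ with $\iota_r\in\{0,\pm1\}$. Expand $e_u=\prod_r(1+(e_{\iota_r\lambda_r}-1))$ up to degree two. The result lies in a fixed space of dimension at most $(2L+1)^2$. The error is at most $(L|\xi|_\Lambda)^3$, and its squared norm on the slow set is at most $\epsilon^2/L$.
- *Heavy frequencies.* A maximal family of heavy frequencies at mutual distances above $2/R$ has at most $n\epsilon^2/L^2$ members. Assign each heavy frequency to a nearest member. By (3), $e_u$ is within $2L/R$ of a constant on each part. The squared error is at most $4L^2\epsilon^2/R\le\epsilon^2/L$.

Lemma 1(b) and (17) now give

$$n\epsilon^2\le9L^3+\frac{n\epsilon^2}L+\frac n2\Big(\frac{2\epsilon^2}L+\mu(\text{light})\Big).$$

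By (16), $\mu(\text{light})\ge\epsilon^2$. Let $\mu_0\le\mu$ be the restriction of $\mu$ to the symmetric set of light frequencies, scaled to mass $\epsilon^2$. Let $w$ be the window of order $s$ on $\Lambda$. By (4),

$$\int\hat w(\xi-\xi')\,\mu_0(d\xi')\le L^2R/n+e^{-L}\le2L^2R/n\qquad\text{for all light }\xi.\tag{19}$$

Define $\kappa_T$ by the spectral measure $\mu_0+(\mu-\mu_0)/H$. Then $\kappa/H\preceq\kappa_T\preceq\kappa$. Its paths are sums $f_0+f_1$ of independent processes with these two spectral measures, and $f_0+\sqrt Hf_1$ has kernel $\kappa$.

**Step 3: shifting $f_0$ hardly changes the maximum.** Put $G=\sup_{[-2,3]^d}|f_0|$. Then $\mathbb EG\le2\epsilon\sqrt L$, and $\mathbb EG^2\le5L\epsilon^2$ by the Gaussian Poincaré inequality. Each $u\in P$ has $\|u\|_\infty\le1/(4L^3)$, and $D_uf_1$ has standard deviation at most $(Ls)^2K_1\epsilon/\sqrt H=\epsilon/L^6$.

Since $G\le1/2$ is likely, the definition of $E$ and a union bound show that $f_1$ has the following properties with probability at least $p_\kappa/2$:

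- $f_1(x_0)\ge f_1(x)+1/\sqrt H$ for all $x\in\mathcal Y$;
- $|D_uf_1|\le\epsilon/L^5$ on $\mathcal X^+$ for all $u\in P$;
- $f_1$ changes by at most $1/T$ over distances $1/Q$ in $\mathcal X^+$.

Condition on such an $f_1$ from now on. For $u\in P$, define

$$M^+=\max_{\mathcal X^+}(f_0+f_1),\qquad M_u=\max_{x\in\mathcal X}\,[f_0(x+u)+f_1(x)].$$

Both are within $G$ of $\max_{\mathcal X}f_1=\max_{\mathcal X^+}f_1$, and their maximizers have $f_1$-gap at most $2G$.

Suppose that $2G<1/\sqrt H$. Then $M^+$ is attained at some $x\in\mathcal X^\circ$, and $x-u$ is feasible for $M_u$. Conversely, if $x$ attains $M_u$, then $x+u$ is feasible for $M^+$. Lemma 4 with $J=L^3$ gives $|M^+-M_u|\le2G/L^3+\epsilon/L^2$.

By (18), the complementary event contributes at most $4\mathbb EG^2/(L^2\epsilon)\le20\epsilon/L$ to the expected difference. Let $M$ be the maximum of $f_0+f_1$ over the lattice points of $\mathcal X^+$. We conclude that

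$$\mathbb E|M-M_u|\le22\epsilon/L.\tag{20}$$

**Step 4: the maximum cannot be predicted.** Draw $u\sim w$ independently. Run any policy for $n'=\lfloor n/(2L^{10}R)\rfloor$ steps on $f_0(\cdot+u)+f_1$, whose unconditional law is $\mathcal{GP}(0,\kappa_T)$. Let $\mathcal F$ be generated by $u$, the policy's random seed and the transcript. By stationarity of $f_0$, the queries $x_t$ are independent of $u$.

Write $f_0(x)=\langle Z,a_x\rangle$, where $Z$ is an isonormal Gaussian process. For a unit vector $h$, the function $\langle h,a_x\rangle$ has the form $\int\psi\,e_x\,d\mu_0$ with $\|\psi\|_{L^2(\mu_0)}\le1$. By (19) and Schur's test, for every $x$,

$$\sum_uw(u)\langle h,a_{x+u}\rangle^2\le\iint\hat w(\xi-\xi')|\psi(\xi)||\psi(\xi')|\,d\mu_0\,d\mu_0\le2L^2R/n .$$

Given $\mathcal F$, the process $Z$ is Gaussian with covariance $\boldsymbol\Sigma=(\mathbf I+\sum_ta_{x_t+u}\otimes a_{x_t+u})^{-1}$. Therefore

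$$\mathbb E[\mathbf I-\boldsymbol\Sigma]\preceq\mathbb E\sum_ta_{x_t+u}\otimes a_{x_t+u}\preceq L^{-8}\mathbf I .$$

These inequalities persist on the finite-dimensional subspace on which $M$ depends. There $M$ is $\epsilon$-Lipschitz, so Lemma 5 gives

$$\mathbb E\big|\mathbb E[M\mid\mathcal F]-\mathbb EM\big|\le3\epsilon/L^2 .$$

Nazarov's inequality [19] concerns the maximum of $D$ jointly Gaussian variables with arbitrary means and variances at least $\epsilon^2$. It states that this maximum lies in any given interval of length $t$ with probability at most $(t/\epsilon)(\sqrt{2\log D}+2)$. Here $D=(3Q+1)^d$, so the last factor is at most $\sqrt L/4$. It follows that $\mathbb E|M-\mathbb EM|\ge\epsilon/(2\sqrt L)$. Every $\mathcal F$-measurable $\hat M$ thus satisfies

$$\mathbb E|M-\hat M|\ge\tfrac12\,\mathbb E\big|M-\mathbb E[M\mid\mathcal F]\big|\ge\epsilon/(5\sqrt L).\tag{21}$$

**Step 5: regret.** Let $\hat M$ be the average of the $n'$ observations. Then $\mathbb E|M_u-\hat M|$ is at most the expected regret per step plus $1/\sqrt{n'}$. By (16), $1/\sqrt{n'}\le\epsilon/L^2$. Combining this with (20) and (21), the expected regret per step is at least $\epsilon/L$.

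Later steps add nonnegative regret. Removing the conditioning on $f_1$ gives

$$\mathcal{BR}^*_{\kappa_T}(T)\ge\frac{p_\kappa n'\epsilon}{2L}\ge\frac{n\epsilon}{L^{12}R}.$$

Since $n\epsilon\ge\max\{\sqrt T,\Psi_T(K)/(4k)\}$, the claim follows. ∎

### 6.6 Proofs of Theorem 3 and Corollary 1

For the chosen $Q$ and large $T$, we have $T\delta_Q\le1$ and $\log K=O(\sqrt{\log T}\log\log T)$. Theorem 3 therefore follows from Theorems 1 and 2(b).

If $\kappa$ is doubling, taking $k=0$ in the definition of $\theta$ gives $\theta\le2^dC_1L^{16C_2}$. By Sec. 6.4, the bound of Theorem 1 then holds with a polylogarithmic $K$.

Put $a=\epsilon/L^2$. By doubling, $\mathcal B(K\epsilon)$ is covered by polylogarithmically many translates of $\mathcal B(a)$. Write $u\in\mathcal B(a)$ in a basis as $\sum_r\iota_r\lambda_r$, with partial sums $u_r$. Then

$$e_u-1-\sum_r(e_{\iota_r\lambda_r}-1)=\sum_r(e_{u_{r-1}}-1)(e_{\iota_r\lambda_r}-1).$$

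By Cauchy–Schwarz, the right side has norm at most $\sum_r\sqrt{q(u_{r-1})q(\lambda_r)}\le L^2a=\epsilon$. Each translate thus needs only $2L+1$ dimensions in Lemma 1(b), which gives

$$\gamma_n(\mathcal B(K\epsilon))\le(\log T)^{O(1)}+n\epsilon^2/2 .$$

Every feasible pair in (2) therefore has $n\epsilon^2\le(\log T)^{O(1)}$. Hence $\Psi_T(K)\le\sqrt T(\log T)^{O(1)}$, and Theorem 2(a) completes the comparison.

Finally, integrating $\phi_u^2$ against the spectral density gives, on $[-2,2]^d$:

- $q(u)\asymp\|u\|^2$ for RBF kernels and for $\nu>2$;
- $q(u)\asymp\|u\|^2\sqrt{\log(2+1/\|u\|)}$ for $\nu=2$;
- $q(u)\asymp\|u\|^\nu$ for $\nu<2$.

In each case, covering a Euclidean ball by smaller balls shows that the kernel is doubling. ∎
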